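# Curvature Integrals and Interior-point Algorithms

Claude

*Autonomous unpublished manuscript*

**— Short Proofs of the Ohara–Tsuchiya Theorems —**

## Abstract

We give short proofs of the two main theorems of Ohara and Tsuchiya on the embedding curvature of the central trajectory. The first concerns a strictly feasible pair of conic programs with a smooth normal barrier. Suppose that a predictor-corrector algorithm traverses a fixed arc of the trajectory in a neighborhood of width $\beta$, with steps that shrink as $\beta\to0$. Then, with exact line search, $\sqrt\beta$ times the number of iterations tends to a curvature integral. We obtain this, and the version for inexact line search, from one Taylor expansion of the primal residual. The second theorem bounds the integral over the whole trajectory by $O(n^{3.5}\log(\bar\chi_A^*+n))$ for linear programs with the logarithmic barrier. It was deduced from a theorem of Monteiro and Tsuchiya that rests on the crossover analysis of Vavasis and Ye. We prove it directly from an entrywise bound on a projection matrix. The argument gives $n^{2.5}$ in place of $n^{3.5}$, and a short supplement gives $n^2$.

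**Key words:** interior-point methods, information geometry, embedding curvature, central trajectory, linear programming, condition number

## 1 Introduction

### 1.1 Setting and background

Let $\Omega\subset\mathbf R^n$ be a proper open convex cone with open dual cone $\Omega^*$. Fix $A\in\mathbf R^{m\times n}$ of rank $m$ and $c,d\in\mathbf R^n$. Put $b=Ad$, $\mathbf T=\operatorname{Ker}A$, $\mathbf T^*=\operatorname{Im}A^\top$, and

$$\mathcal P=(d+\mathbf T)\cap\Omega,\qquad \mathcal D=(c+\mathbf T^*)\cap\Omega^*.$$

We study the dual pair

$$\min\{c^\top x\mid x\in\operatorname{cl}\mathcal P\},\qquad \min\{d^\top s\mid s\in\operatorname{cl}\mathcal D\}.$$

Throughout, $\mathcal P$ and $\mathcal D$ are nonempty, and $\psi$ is a smooth normal (that is, logarithmically homogeneous and self-concordant) barrier for $\Omega$. The central trajectory $\gamma_{\mathcal P}(t)$, $t>0$, consists of the minimizers of $t\,c^\top x+\psi(x)$ over $\mathcal P$.

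In the coordinate $s=-\partial\psi/\partial x$, the region $\mathcal P$ is a curved submanifold, with embedding curvature $H^*_{\mathcal P}$. Ohara and Tsuchiya [15] proved two main results on the integral

$$\mathcal I(t_1,t_2)=\frac1{\sqrt2}\int_{t_1}^{t_2}\|H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})\|^{1/2}\,dt .$$

Their Theorem 5.1 shows that it governs the asymptotic iteration count of a predictor-corrector algorithm. Their Theorem 6.3 bounds $\mathcal I(0,\infty)$ for linear programs in terms of $A$ alone. We reprove both.

**[Curvature integrals and iteration counts]**

Sonnevend, Stoer and Zhao [16] introduced a curvature integral for primal-dual methods in linear programming. Zhao and Stoer [19] bounded iteration counts by it, and Monteiro and Tsuchiya [11] showed that it is asymptotically exact for the algorithm of Mizuno, Todd and Ye [10]. The geometric theory of [15] was continued in [8, 9, 14].

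The proof in [15] compares three curves: the central trajectory, a neighboring trajectory through the iterate, and the tangent line of the latter. This requires a sharp two-sided comparison between distance and Newton decrement, and a Gronwall-type estimate. The curvature is then identified by differentiating a projection operator.

**[Bounds depending only on the matrix]**

Vavasis and Ye [17] used layered least squares steps and crossover events to show that the central trajectory of a linear program has $O(n^2)$ short curved parts, joined by nearly straight ones. Building on this, Monteiro and Tsuchiya [11] bounded the primal-dual curvature integral by $O(n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*$ is the condition number recalled in Section 5. This is the best earlier bound of its kind that we know (see also [7, Section 7.3]), and [15] quotes it without proof.

Smaller bounds are known for the iteration counts of certain algorithms. Dadush, Huiberts, Natura and Végh [3] obtained $O(n^{2.5}\log n\log(\bar\chi^*_A+n))$ for a layered least squares method. Bounds in terms of straight line complexity are developed in [1, 4, 5].

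### 1.2 Outline and main results

Sections 2 and 3 recall the framework and the algorithm of [15]. The only results that we import are textbook facts on self-concordant barriers and linear programming duality.

Section 4 proves the iteration formula (Theorem 4.1) under the step-size assumption of [15]. We follow the residual $Ax-b$ instead of the distance to the trajectory. The Newton decrement is a norm of this residual. Along the predictor direction its first derivative vanishes, and its second derivative gives the embedding curvature. The auxiliary trajectory, the two-sided comparison, the Gronwall estimate and the derivative of the projection are therefore all unnecessary. The final Riemann sum is as in [11, 15].

Section 5 proves, for linear programs with the logarithmic barrier,

$$\mathcal I(0,\infty)\le n^{2.5}\bigl(1+\log(n^3\bar\chi^*_A)\bigr).$$

The same bound holds for the integral of [11]. Given any optimal pair $(x^*,z^*)$, we show that the curvature is concentrated near the values $t=1/(x_j^*z_k^*)$ and decays exponentially in $\log t$ away from them. No layers or crossover events occur.

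The appendices contain two supplements that are not needed for the theorems of [15]. One removes the step-size assumption when each predictor segment stays in the neighborhood. The other lowers $n^{2.5}$ to $n^2$.

## 2 Dual Coordinates and the Newton Method

**[Embedding curvature]**

The conjugate $\psi^*(s)=\sup_x\{-s^\top x-\psi(x)\}$ is a smooth normal barrier for $\Omega^*$. The map $x(s)=-\partial\psi^*/\partial s$ is a diffeomorphism $\Omega^*\to\Omega$, inverse to $-\partial\psi/\partial x$ [13]. We work in the coordinate $s$. The metric is the Hessian $G_s$ of $\psi^*$, with norm $\|W\|_s=(W^\top G_sW)^{1/2}$, and the dual connection $\nabla^*$ is ordinary differentiation. The embedding curvature $H^*_{\mathcal P}(U,W)$ is the component of $\nabla^*_UW$ normal to $\mathcal P$.

Define the *residual*

$$r(s)=Ax(s)-b,\qquad\text{so that}\qquad r'(s)=-AG_s.$$

Then $\mathcal P$ is the zero set of $r$. Its tangent space at $s$ is $\operatorname{Ker}(AG_s)$, and hence **its normal space is $\mathbf T^*$**. We measure residuals by

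$$|w|_s=(w^\top M_s^{-1}w)^{1/2},\qquad M_s=AG_sA^\top .$$

**[Central trajectory and Newton step]**

Let $s(t)$ be the $s$-coordinate of $\gamma_{\mathcal P}(t)$. It is determined by the optimality conditions

$$s(t)\in tc+\mathbf T^*,\qquad r(s(t))=0, \tag{1}$$

and it is smooth by the implicit function theorem. The same conditions say that $s(t)$ minimizes $d^\top s+\psi^*(s)$ over $t\mathcal D$. The Newton step and Newton decrement for this problem are

$$N(s)=A^\top M_s^{-1}r(s),\qquad \delta(s)=\|N(s)\|_s=|r(s)|_s .$$

We use the following standard estimates.

**Theorem 2.1** ([12, Theorems 4.1.5, 4.1.13 and 4.1.14]) *If $s\in t\mathcal D$ and $\delta(s)\le1/4$, then $s+N(s)\in t\mathcal D$, and*

$$\|s-s(t)\|_{s(t)}\le2\delta(s),\qquad \delta(s+N(s))\le\tfrac{16}9\,\delta(s)^2 .$$

## 3 Main Idea and the Path-following Algorithm

The predictor direction of [15, (36)] can be written as

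$$V(s)=c-A^\top M_s^{-1}AG_sc .$$

Since $M_s$ is invertible, it is the unique vector satisfying

$$V(s)\in c+\mathbf T^*,\qquad r'(s)V(s)=0. \tag{2}$$

The point is that (2) holds at every $s\in\Omega^*$, on the trajectory or off it. Thus a predictor step changes the residual only to second order. The residual plays the part that the complementarity error plays in primal-dual analyses [10, 11, 16].

Fix $0<t_1<t_2$ and a line-search accuracy $\eta\in[0,1)$. For $0<\beta\le1/4$, let $\mathcal N(\beta)$ be the set of $s\in\bigcup_{t>0}t\mathcal D$ with $\delta(s)\le\beta$.

**[Predictor-corrector algorithm]**

Start from $\tau_0=t_1$ and any $s_0\in\mathcal N(\beta)\cap t_1\mathcal D$. While $\tau_k<t_2$, do the following.

1. (Predictor) Choose $\Delta_k>0$ such that $\bar s_k=s_k+\Delta_kV(s_k)$ lies in $\Omega^*$ and
$$(1-\eta)\beta\le\delta(\bar s_k)\le\beta. \tag{3}$$
2. (Corrector) Put $s_{k+1}=\bar s_k+N(\bar s_k)$ and $\tau_{k+1}=\tau_k+\Delta_k$.

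The last step may be cut so that it ends at $t_2$, in which case the lower bound in (3) is waived. By (2) and Theorem 2.1, $s_k\in\tau_k\mathcal D$ for all $k$, and $\delta(s_k)\le\frac{16}9\beta^2$ for $k\ge1$.

## 4 Curvature Integral and the Number of Iterations

Consider one run of the algorithm for each small $\beta$, and let $K$ be its number of iterations. The standing assumption of [15, Section 5] is:

**(S)** The largest step $\sup_k\Delta_k$ tends to zero as $\beta\to0$.

**Theorem 4.1** (Theorem 5.1 of [15]) *Under (S), as $\beta\to0$,*

$$\frac{\mathcal I(t_1,t_2)+o(1)}{\sqrt\beta}\le K\le\frac{\mathcal I(t_1,t_2)+o(1)}{\sqrt{(1-\eta)\beta}} .$$

*In particular, exact line search $(\eta=0)$ gives $\sqrt\beta\,K\to\mathcal I(t_1,t_2)$.*

We first express the curvature through the residual.

**Lemma 4.2** *At $s=s(t)$ we have $\dot s=V(s)$ and*

$$\|H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})\|=\bigl|r''(s)[\dot s,\dot s]\bigr|_s .$$

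**Proof.** Differentiating (1) once gives the conditions (2), so $\dot s=V(s)$. Differentiating again gives $\ddot s=A^\top w$ for some $w$, and

$$r''(s)[\dot s,\dot s]=AG_s\ddot s=M_sw.$$

So $\ddot s=\nabla^*_{\dot s}\dot s$ is normal to $\mathcal P$ and equals $H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})$. Finally, $\|\ddot s\|_s^2=w^\top M_sw=|M_sw|_s^2$. ∎

**Proof of Theorem 4.1.** Put $\kappa(t)=\frac12\|H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})\|$. This function is continuous, and $\mathcal I(t_1,t_2)=\int_{t_1}^{t_2}\sqrt\kappa\,dt$. Consider any iteration $k$ other than the first and the last. All $O$- and $o$-terms below are uniform in $k$.

The arc $s([t_1,t_2])$ is compact and $\delta(s_k)=O(\beta^2)$, so Theorem 2.1 gives $s_k=s(\tau_k)+O(\beta^2)$. Fix a compact neighborhood of the arc in $\Omega^*$. On it, $V$, $r''$, $M_s$ and $M_s^{-1}$ are bounded and uniformly continuous. By (S), the segment from $s_k$ to $\bar s_k$ lies within $o(1)$ of $s(\tau_k)$, and hence in this neighborhood.

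Write $V_k=V(s_k)$. By Taylor's formula, (2) and Lemma 4.2,

$$
\begin{aligned}
r(\bar s_k)&=r(s_k)+\Delta_k\,r'(s_k)V_k+\Delta_k^2\int_0^1(1-\lambda)\,r''(s_k+\lambda\Delta_kV_k)[V_k,V_k]\,d\lambda\\
&=O(\beta^2)+0+\Delta_k^2\Bigl(\tfrac12r''(s(\tau_k))[\dot s(\tau_k),\dot s(\tau_k)]+o(1)\Bigr).
\end{aligned}
$$

Take the norm $|\cdot|_{\bar s_k}=(1+o(1))\,|\cdot|_{s(\tau_k)}$. Lemma 4.2 gives

$$\delta(\bar s_k)=\Delta_k^2\bigl(\kappa(\tau_k)+o(1)\bigr)+O(\beta^2).$$

Since $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$ for $p,q\ge0$, this and (3) yield

$$\sqrt{(1-\eta)\beta}-O(\beta)\ \le\ \Delta_k\bigl(\sqrt{\kappa(\tau_k)}+o(1)\bigr)\ \le\ \sqrt\beta+O(\beta). \tag{4}$$

For small $\beta$, the left inequality bounds $\Delta_k$ away from zero, so $K$ is finite.

Sum (4) over $k=1,\dots,K-2$. The steps have total length at most $t_2-t_1$, so the $o(1)$-terms contribute $o(1)$. What remains in the middle is a Riemann sum for $\sqrt\kappa$ on $[\tau_1,\tau_{K-1}]$. By (S), its mesh tends to zero and its endpoints tend to $t_1$ and $t_2$. Hence

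$$(K-2)\bigl(\sqrt{(1-\eta)\beta}-O(\beta)\bigr)\le\mathcal I(t_1,t_2)+o(1)\le(K-2)\bigl(\sqrt\beta+O(\beta)\bigr).$$

Solving for $K$ proves the theorem. ∎

The following variant is proved in Appendix A.

**Proposition 4.3** *Theorem 4.1 holds without (S) if every predictor segment $[s_k,\bar s_k]$ lies in $\mathcal N(\beta)$ and no step passes $t_2$.*

## 5 Linear Programming

Now let $\Omega=\mathbf R^n_{++}$ with $n\ge2$, and let $\psi(x)=-\sum_i\log x_i$. We write $\circ$ for the entrywise product and $e$ for the vector of ones. Powers of vectors are entrywise, so $x(s)=s^{-1}$. The condition numbers are

$$\bar\chi_A=\max_B\|A_B^{-1}A\|\ge1,\qquad \bar\chi_A^*=\inf_\Lambda\bar\chi_{A\Lambda},$$

where $B$ ranges over the bases of $A$ and $\Lambda$ over the positive diagonal matrices.

The primal and dual central trajectories are $x=s(t)^{-1}\in\mathcal P$ and $z=s(t)/t\in\mathcal D$. They satisfy $x\circ z=e/t$. Let $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, and put

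$$Q=XA^\top(AX^2A^\top)^{-1}AX,\qquad u=(I-Q)e,\qquad v=Qe .$$

Thus $Q$ projects orthogonally onto $X\mathbf T^*=Z^{-1}\mathbf T^*$, and $I-Q$ onto $Z\mathbf T=X^{-1}\mathbf T$. The primal-dual curvature, in the normalization of [15], is

$$h_{PD}(t)=\|u\circ v\|_2/t^2 .$$

**Theorem 5.1** *For every strictly feasible pair of linear programs with the logarithmic barrier,*

$$\mathcal I(0,\infty)\le\int_0^\infty h_{PD}(t)^{1/2}\,dt\le n^{2.5}\bigl(1+\log(n^3\bar\chi_A^*)\bigr).$$

*The right side is $O(n^{2.5}L_A)$ if $A$ is integral with bit size $L_A$, and $O(n^{2.5}m\log n)$ if $A$ is a 0-1 matrix.*

This contains Theorem 6.3 of [15], where the three bounds are $O(n^{3.5}\log(\bar\chi_A^*+n))$, $O(n^{3.5}L_A)$ and $O(n^{4.5}m)$. The first inequality comes from an identity of [15], which we rederive from Lemma 4.2.

**Lemma 5.2** $\ \frac12\|H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})\|=\|Q(u\circ v)\|_2/t^2\le h_{PD}(t)$.

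**Proof.** Here $G_s=X^2$ and $c-z\in\mathbf T^*$, so $X\dot s=(I-Q)Xc=(I-Q)Xz=u/t$. From $r(s)=As^{-1}-b$ we get

$$\tfrac12r''(s)[\dot s,\dot s]=A(x^3\circ\dot s\circ\dot s)=AX(u\circ u)/t^2 .$$

Now apply Lemma 4.2. We have $|AXw|_s=\|Qw\|_2$ for every $w$, and $Q(u\circ u)=Q(u-u\circ v)=-Q(u\circ v)$. ∎

For the second inequality we use the function

$$\rho(a)=\min\{a,1/a\}=\exp(-|\log a|),\qquad a>0 .$$

It satisfies $\rho(1/a)=\rho(a)$ and $\rho(a)\rho(a')\le\rho(aa')$. The next lemma combines the symmetry of $Q$ with the classical bound on weighted projections [6, 2]. We include the usual determinant proof.

**Lemma 5.3** *Both $|Q_{ij}|$ and $|(I-Q)_{ij}|$ are at most $\bar\chi_A\,\rho(x_i/x_j)=\bar\chi_A\,\rho(z_i/z_j)$.*

**Proof.** Let $a_1,\dots,a_n$ be the columns of $A$, and let $M=AX^2A^\top$. Form $\tilde A$ by adding $a_j$ to the $i$th column of $A$. Then $\tilde AX^2A^\top=M+x_i^2a_ja_i^\top$, and the Cauchy–Binet formula gives

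$$1+\frac{x_i}{x_j}Q_{ij}=\frac{\det(\tilde AX^2A^\top)}{\det M}=\sum_Bw_B\det(A_B^{-1}\tilde A_B),\qquad w_B=\frac{(\det A_B)^2\prod_{l\in B}x_l^2}{\det M}.$$

The weights $w_B$ are positive and, by the same formula, sum to one. By Cramer's rule, $\det(A_B^{-1}\tilde A_B)-1$ is zero if $i\notin B$ and is an entry of $A_B^{-1}a_j$ otherwise. Hence $|Q_{ij}|\le\bar\chi_Ax_j/x_i$. As $Q$ is symmetric, also $|Q_{ij}|\le\bar\chi_Ax_i/x_j$.

The off-diagonal entries of $I-Q$ have the same moduli as those of $Q$, and its diagonal entries lie in $[0,1]$. ∎

For any $x'\in\operatorname{cl}\mathcal P$ and $z'\in\operatorname{cl}\mathcal D$, multiplying $(x-x')^\top(z-z')=0$ by $t$ gives the familiar identity

$$\sum_j\Bigl(\frac{x'_j}{x_j}+\frac{z'_j}{z_j}\Bigr)=n+t\,x'^\top z' . \tag{5}$$

Fix an optimal pair $(x^*,z^*)$, with supports $J_x$ and $J_z$. Since $x^{*\top}z^*=0$, the supports are disjoint. Since $x-x^*\in\mathbf T$ and $z-z^*\in\mathbf T^*$,

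$$v=QX^{-1}x^*,\qquad u=(I-Q)Z^{-1}z^* . \tag{6}$$

Substituting an optimal solution in this way is a standard device in convergence analysis; compare [17, 18]. If either support is empty, (6) gives $h_{PD}\equiv0$. We may therefore assume that both are nonempty.

The following is the key estimate.

**Lemma 5.4** *For all $i$ and all $t>0$,*

$$|v_i|\le n^3\bar\chi_A\max_{j\in J_x}\rho(x_i/x_j^*),\qquad |u_i|\le n^3\bar\chi_A\max_{k\in J_z}\rho(z_i/z_k^*).$$

**Proof.** Let $j\in J_x$. By (5), $0<x_j^*/x_j\le n$, and therefore $x_j^*/x_j\le n^2\rho(x_j/x_j^*)$. By Lemma 5.3,

$$|Q_{ij}|\frac{x_j^*}{x_j}\le n^2\bar\chi_A\,\rho(x_i/x_j)\,\rho(x_j/x_j^*)\le n^2\bar\chi_A\,\rho(x_i/x_j^*).$$

Sum over $j$ and use (6). The proof for $u_i$ is the same, with $I-Q$ and $z$ in place of $Q$ and $x$. ∎

**Proof of Theorem 5.1.** The first inequality follows from Lemma 5.2. For the second, put $C=n^3\bar\chi_A$ and multiply the two bounds of Lemma 5.4. Because $x_iz_i=1/t$, the position on the trajectory drops out:

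$$|u_iv_i|\le C^2\max_{j\in J_x,\,k\in J_z}\rho(t\,x_j^*z_k^*).$$

We also have $\|u\circ v\|_2\le\|u\|_2\|v\|_2\le n$. Together these give

$$\|u\circ v\|_2^{1/2}\le\sqrt n\sum_{j\in J_x,\,k\in J_z}\min\bigl\{1,\ C\rho(t\,x_j^*z_k^*)^{1/2}\bigr\}.$$

The sum has at most $n^2/4$ terms. For every $a>0$ and $C\ge1$,

$$\int_0^\infty\min\{1,C\rho(at)^{1/2}\}\,\frac{dt}t=\int_{-\infty}^\infty\min\{1,C\exp(-|\sigma|/2)\}\,d\sigma=4(1+\log C). \tag{7}$$

This proves the bound with $\bar\chi_A$ in place of $\bar\chi_A^*$. Replacing $(A,c,d)$ by $(A\Lambda,\Lambda c,\Lambda^{-1}d)$ replaces $x$ by $\Lambda^{-1}x$, and so leaves $AX$, $Q$ and $h_{PD}$ unchanged. We may thus take the infimum over $\Lambda$.

If $A$ is integral, Cramer's rule bounds each entry of $A_B^{-1}A$ by the largest modulus of an $m\times m$ minor of $A$. This is $2^{O(L_A)}$ in general, and at most $m!$ for a 0-1 matrix. The last assertions follow. ∎

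**Remark.** Exchanging the primal and dual problems exchanges $Q$ and $I-Q$. Lemma 5.2 then gives $\frac12\|H_{\mathcal D}(\dot\gamma_{\mathcal D},\dot\gamma_{\mathcal D})\|=\|(I-Q)(u\circ v)\|_2/t^2$ for the curvature of $\mathcal D$ along the dual trajectory. Squaring and adding recovers the Pythagorean relation of [15, Theorem 6.4]:

$$\|\tfrac12H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})\|^2+\|\tfrac12H_{\mathcal D}(\dot\gamma_{\mathcal D},\dot\gamma_{\mathcal D})\|^2=h_{PD}(t)^2 .$$

For a fixed coordinate $i$, fewer than $n$ of the pairs $(j,k)$ are needed. In Appendix B we use this to prove the following.

**Theorem 5.5** *Under the hypotheses of Theorem 5.1,*

$$\mathcal I(0,\infty)\le\int_0^\infty h_{PD}(t)^{1/2}\,dt\le4n^2\bigl(1+\log(6n^5\bar\chi_A^*)\bigr).$$

## 6 Concluding discussion

The iteration formula rests on the identity $r'V=0$, and the bound on the total curvature rests on Lemma 5.4 together with $x_iz_i=1/t$. Two questions remain.

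The first concerns the error term. As in [15], Theorem 4.1 is asymptotic for a fixed problem and a fixed interval. Combining it with Theorem 5.5 therefore does not bound the number of iterations at a fixed $\beta$. That would require explicit control of the variation of $r''$.

The second is whether the factor $n^2$ in Theorem 5.5 is optimal. We have no matching lower bound.

## 7 Appendix A: Proof of Proposition 4.3

Put $\theta=\beta^{1/3}$, and call a step *long* if $\Delta_k\ge4\theta$. There are $O(\beta^{-1/3})=o(\beta^{-1/2})$ long steps.

On a long step, Theorem 2.1 shows that $s(t)$ is within $O(\beta)$ of the affine function $s_k+(t-\tau_k)V(s_k)$. For each $t\in[\tau_k,\tau_{k+1}]$, one choice of sign puts $t\pm2\theta$ in the same interval. Second differences of an affine function vanish, so

$$\theta^2\bigl(\ddot s(t)+o(1)\bigr)=s(t)-2s(t\pm\theta)+s(t\pm2\theta)=O(\beta).$$

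Hence $\kappa=\frac12\|\ddot s\|_s=o(1)$ uniformly on the long steps, and together they contribute $o(1)$ to $\mathcal I(t_1,t_2)$.

All other steps have length $o(1)$, which is the only use made of (S) in deriving (4). So (4) holds for them, the first and last iterations excepted, and $K$ is finite. Sum (4) over these $K-o(\beta^{-1/2})$ steps. The middle terms again add up to $\mathcal I(t_1,t_2)+o(1)$, and the conclusion follows. ∎

## 8 Appendix B: Proof of Theorem 5.5

We count coordinate by coordinate, in the spirit of [1], and use the near-monotonicity of the central trajectory observed in [17].

We have $\sum_iu_iv_i=0$, and $u_iv_i\le1/4$ because $u_i+v_i=1$. Thus $\|u\circ v\|_2\le\|u\circ v\|_1=2\sum_i\max\{u_iv_i,0\}$, and

$$\|u\circ v\|_2^{1/2}\le\sum_i\min\{1,|2u_iv_i|^{1/2}\}. \tag{8}$$

Fix $i$. For $t'\ge t$, identity (5) gives $x_i(t')\le2n\,x_i(t)$. So the nonincreasing function $\hat x_i(t)=\sup_{t'\ge t}x_i(t')$ satisfies $x_i\le\hat x_i\le2n\,x_i$.

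Among the numbers $x_j^*$, $j\in J_x$, let $\xi(t)$ be the nearest to $\hat x_i(t)$ on the logarithmic scale, taking the larger in a tie. Then $\xi$ is nonincreasing, and for all $j\in J_x$,

$$\rho(x_i/x_j^*)\le2n\,\rho(\hat x_i/x_j^*)\le2n\,\rho(\hat x_i/\xi)\le4n^2\rho(x_i/\xi).$$

Define $\zeta(t)$ from $z_i$ and $z^*$ in the same way. Lemma 5.4 now gives

$$|2u_iv_i|\le32\,n^{10}\bar\chi_A^2\,\rho\bigl(t\,\xi(t)\zeta(t)\bigr).$$

Both $\xi$ and $\zeta$ are monotone, so the pair $(\xi,\zeta)$ takes at most $|J_x|+|J_z|-1<n$ values. Apply (7) to each value, with $C=6n^5\bar\chi_A$. The $i$th term of (8) then has integral at most $4n(1+\log C)$ with respect to $dt/t$. Sum over $i$, and pass to $\bar\chi_A^*$ by rescaling as in Section 5. ∎
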